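# Optimal Feature-Only Graph Sampling and the Limits of GNN Transferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) can be trained cheaply on a subgraph, and a recent proposal selects that subgraph without seeing any edges, by ranking nodes according to feature energy. We determine what arbitrary feature-only samplers can achieve in the stationary signal model behind this proposal. Our main theorem holds on every bounded-degree graph with $n$ nodes and up to $c\log n$ features per node, for an explicit constant $c$. It states that no sampler, however it compares nodes, retains asymptotically more Laplacian trace than a rule that examines each node separately. When adjacent features are nonnegatively correlated, we obtain the optimal trace in closed form. It is attained using two numbers per node: the energy and one feature coordinate. The same argument settles transferability on connected hyperfinite graphs with monotone filters. A transferable sampler exists above $(\log n)/J$ features and does not exist below, where $J$ is a shared information rate. On lattices with low-pass filters, a single feature is optimal all the way to this threshold, at which the retained fraction of neighbors jumps to one.

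## I. Introduction

Graph neural networks (GNNs) share their weights across nodes, so a model fitted on one graph can be run on another. Transferability theorems bound the resulting error when the two graphs resemble each other [2], [3]. They suggest training on a sampled subgraph and deploying on the full network. On a sparse graph the sample must be chosen with care, because keeping a uniformly random fraction $\gamma$ of the nodes leaves each with only a fraction $\gamma$ of its neighbors.

Wang, Ma, Mateos, and Ruiz [1] asked how to choose the sample when the edges are unavailable. They model the features as filtered white noise and rank nodes by feature energy. Their objective is the Laplacian trace of the induced subgraph, a proxy for rank and hence for expressivity. They relate energy to degree on stochastic block models and observe improved transfer in experiments.

Two questions remain. How much trace can a feature-only sampler retain, if it may use all pairwise and higher-order statistics? When does such a sampler actually produce a subgraph on which GNNs transfer?

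**Related work and our focus.** Transfer on sparse graphs has been studied through local limits [4], operator limits [5], and partition limits [6]. These results assume access to the edges.

Recovering hidden correspondences from Gaussian features is the subject of database alignment [9]. The closest result is by Wang and Hu [10], who show that matching a fixed number of shuffled views of independent objects is governed by shared information [11], [12]. Our threshold has the same form, and our counting of false configurations by partitions parallels theirs. Recovery bounds, however, do not limit samplers. A sampler outputs one bit per node, and it can beat uniform sampling by a constant factor without identifying any edge. Our main contribution is to measure this advantage exactly.

Feige and Schechtman [14] and Barak et al. [15] transfer isoperimetric bounds to graphs built on independent random points. There the edges are a known function of the points. Here the points are dependent and the edges are latent.

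**Approach, contributions, and outline.** We show that when neighbors cannot be shortlisted from the features, every sampler behaves like a rule applied to each node separately. This has three consequences.

1. Section III finds the optimal trace on arbitrary bounded-degree graphs (Theorem 3), by combining the reduction with Borell's inequality [13].
2. Section IV finds the sharp number of features needed for transferable sampling on hyperfinite graphs (Theorem 9), with a sampler that knows neither the graph nor the filter.
3. Section V shows that the range of Theorem 3 is sharp on lattices and that energy ranking is strictly suboptimal there. It also finds the optimal trace on dense block models.

## II. Preliminary Background

Let $G=G_n=(V,E)$ be a sequence of $n$-node graphs with maximum degree at most $\Delta$ and combinatorial Laplacian $L$. For $S\subseteq V$, let $L[S]$ be the Laplacian of the induced subgraph $G[S]$, and let $\partial S$ be the set of edges with exactly one endpoint in $S$.

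The sequence is *hyperfinite* if for every $\eta>0$ there is a $q$ such that deleting at most $\eta n$ edges from $G_n$ leaves components of size at most $q$. Lattices and bounded-degree planar graphs are examples.

Logarithms are natural. We write $o_P(\cdot)$ for convergence in probability and "w.h.p." for "with probability tending to one."

### A. Stationary Signals and Graph Neural Networks

**Definition 1** (Stationary features [1], [7], [8]). The feature matrix is $X=h(L)X_0$, where $X_0\in\mathbb R^{n\times d}$ has independent standard normal entries. We assume that $h^2$ is a fixed polynomial of degree $R\ge1$, with $0<a\le h^2\le b$ on $[0,2\Delta]$.

The columns of $X$ are independent with covariance $\Sigma=h^2(L)$. Write $x_u$ for row $u$, and set
$$\sigma_u=\Sigma_{uu},\qquad \rho_{uv}=\Sigma_{uv}/\sqrt{\sigma_u\sigma_v}.$$
The entries of $\Sigma$ belong to a finite set depending only on $h$ and $\Delta$. Two nodes are *near* if their distance is at most $R$. Node sets with no near pair between them have independent features.

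Let $\Sigma_A$ be the principal submatrix on $A$. For a family $\mathcal A$ of disjoint node sets, define
$$\mathcal I(\mathcal A)=\tfrac12\sum_{A\in\mathcal A}\log\det\Sigma_A-\tfrac12\log\det\Sigma_{\bigcup\mathcal A}. \tag{1}$$
This is the Kullback–Leibler divergence, per column, between the joint law of the sets and the product of their laws. Merging a subfamily $\mathcal A$ of a partition $\mathcal P$ lowers $\mathcal I(\mathcal P)$ by exactly $\mathcal I(\mathcal A)\ge0$. We write $\mathcal I_\circ(A)$ for (1) applied to the singletons of $A$.

A GNN $\Phi$ is a composition of layers $X\mapsto\varphi(\sum_k L^kXH_k)$, with weight matrices $H_k$ and an entrywise map $\varphi$, possibly the identity. Its output at a node depends only on a ball around that node, whose radius we call the *radius* of $\Phi$.

### B. Problem Statement

Fix a sampling ratio $\gamma\in(0,1)$.

**Definition 2** (Sampler). A sampler is a randomized map from $X$ to a set $S$ of $\lfloor\gamma n\rfloor$ nodes that is equivariant in law under permutations of the rows. It may know $h$ and the isomorphism class of $G$, and its running time is unrestricted.

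Equivariance says that node names carry no information. Any algorithm becomes equivariant if its input rows are first shuffled. The objective of [1] leads to
$$\mathrm{OPT}=\sup_{\text{samplers}}\mathbb E\operatorname{tr}L[S].$$

A *task* consists of a GNN, node labels that may depend on the node and on $X$, and a loss with values in $[0,1]$. Let $\mathcal R(S)$ be the average loss over $S$ when the GNN is run on $G[S]$. A sampler is *transferable* if $\mathcal R(S)-\mathcal R(V)=o_P(1)$ for every sequence of tasks of bounded radius.

## III. Optimal Sampling via Noise Stability

Let $\nu$ be the standard Gaussian measure, in a dimension clear from context. The noise operator is
$$T_\rho g(x)=\int g\big(\rho x+\sqrt{1-\rho^2}\,z\big)\,d\nu(z).$$
It multiplies Hermite polynomials of degree $k$ by $\rho^k$. Write $\bar g=\int g\,d\nu$.

Let $\Gamma_\rho(p,p')$ be the probability that two standard normals with correlation $\rho$ fall below their $p$- and $p'$-quantiles. Borell's inequality [13] states that, in every dimension, functions $g,g'$ with values in $[0,1]$ satisfy
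$$\langle g,T_\rho g'\rangle_\nu\le\Gamma_{|\rho|}(\bar g,\bar g'). \tag{2}$$

A *nodewise rule* is a family of functions $g_\sigma:\mathbb R^d\to[0,1]$, one per variance, with $\sum_u\bar g_{\sigma_u}=\gamma n$. It keeps each node $u$ independently with probability $g_{\sigma_u}(x_u/\sqrt{\sigma_u})$. Its expected trace is
$$\operatorname{val}(g)=2\sum_{uv\in E}\langle g_{\sigma_u},T_{\rho_{uv}}g_{\sigma_v}\rangle_\nu .$$
Finally, set
$$J_1=\max_u\tfrac12\log\big(\Sigma_{uu}(\Sigma^{-1})_{uu}\big)\le\tfrac12\log\frac ba,\qquad J_2=\max_{|A|\ge2}\frac{\mathcal I_\circ(A)}{|A|-1}.$$

**Theorem 3** (Optimal feature-only sampling). *Fix $\epsilon\in(0,1)$ and let $d=O(\log n)$. Suppose that $dJ_1\le(1-\epsilon)\log n$, or that $(G_n)$ is hyperfinite and $dJ_2\le(1-\epsilon)\log n$. Then*
$$\mathrm{OPT}\le\sup_g\operatorname{val}(g)+o(n),$$
*with equality if $d\to\infty$ or if all variances coincide. In either of these cases, if $\rho_{uv}\ge0$ on every edge, then*
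$$\mathrm{OPT}=2\max_p\sum_{uv\in E}\Gamma_{\rho_{uv}}(p_{\sigma_u},p_{\sigma_v})+o(n). \tag{3}$$
*The maximum is over quotas $p_\sigma\in[0,1]$ with $\sum_up_{\sigma_u}=\gamma n$. It is attained by estimating $\sigma_u$ from the energy $\|x_u\|^2/d$ and keeping $u$ when $X_{u1}/\sqrt{\sigma_u}$ is below the normal $p_{\sigma_u}$-quantile.*

The sign condition holds on every graph for diffusion filters $h(\lambda)=(1-\lambda/c)^K$ with $c>2\Delta$. The best quotas depend only on how many edges have each triple $(\sigma_u,\sigma_v,\rho_{uv})$. When the variances coincide, the optimal sampler simply sorts the first column of $X$.

### A. Hidden Neighbors

We work with blocks of nodes, since Section IV needs them. Theorem 3 uses only the *singleton scheme*, in which each node is a block and nothing is frozen.

**Definition 4** (Scheme). A scheme is a partition $\mathcal P$ of $V$ into ordered *blocks*, whose diameters in $G$ are bounded uniformly in $n$, and at most one *frozen* set $F$. The *type* of a block $A$ is the matrix $\Sigma_A$. A *unit* is a block or a single frozen node. Two distinct units are *linked* if they contain near nodes and are not both frozen.

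There are boundedly many types, and each unit has boundedly many links. Multiply the rows of each unit $A$ by $\Sigma_A^{-1/2}$. The resulting covariance $C$ has identity diagonal blocks and spectrum in $[a/b,b/a]$.

Now apply a uniformly random permutation $\pi$ that shuffles blocks within each type and fixes the frozen nodes. The places where units land are *slots*, and two slots are linked if their occupants are. Whitening is invertible and samplers are equivariant, so we may analyze any sampler on these shuffled data.

For small $t\ge0$, let $X^{(t)}$ denote the shuffled data with $C$ replaced by the slightly less noisy covariance
$$C_t=(C-tI)/(1-t).$$
The scheme is *hidden* if, for each sufficiently small $t>0$, there is a $\kappa>0$ with the following property. Whenever a list $\mathcal L_i$ of at most $n^\kappa$ slots is computed from $X^{(t)}$ for every slot $i$, the expected number of linked pairs $(i,j)$ with $j\in\mathcal L_i$ is $o(n)$.

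**Lemma 5** (Hiding). *Let $d=O(\log n)$.*

*(a) If $dJ_1\le(1-\epsilon)\log n$, the singleton scheme is hidden.*

*(b) If $(G_n)$ is hyperfinite, a scheme $\mathcal P$ is hidden whenever*
$$d\,\mathcal I(\mathcal A)\le(1-\epsilon)(|\mathcal A|-1)\log n\quad\text{for all nonempty }\mathcal A\subseteq\mathcal P. \tag{4}$$

*Proof.* See the Appendix. ∎

For the rest of this section, fix a hidden scheme with $d=O(\log n)$, and write $X$ for $X^{(0)}$. For a small constant $\delta>0$, couple three noise levels, with the same $\pi$, by
$$X=\sqrt{1-\delta}\,Y+\sqrt\delta\,Z,\qquad Y=\sqrt{1-\delta}\,\tilde Y+\sqrt\delta\,\tilde Z .$$
Here $Y=X^{(\delta)}$ and $\tilde Y=X^{(2\delta-\delta^2)}$, while $Z$ and $\tilde Z$ are independent white noises. We write $x_i,y_i$ for the data in slot $i$, and $Y_{-i}$ for the other slots.

Let $W_{ij}$ be the probability that $i$ and $j$ are linked given $Y$, and define $\tilde W_{ij}$ from $\tilde Y$. These matrices have bounded row sums. Listing their large entries shows that, for some $\kappa\in(0,1)$,
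$$\mathbb E\sum_{i,j}W_{ij}\mathbf 1\{W_{ij}>n^{-\kappa}\}=o(n), \tag{5}$$
and likewise for $\tilde W$.

Let $m_\tau$ be the number of blocks of type $\tau$. Pass to a subsequence on which every $m_\tau/n$ converges, and call $\tau$ *abundant* if the limit is positive.

Although $y_i$ is strongly correlated with its neighbors, the next lemma shows that it is nearly independent of the remaining shuffled data.

**Lemma 6** (Refreshing a slot). *If slot $i$ has abundant type, replacing $y_i$ by an independent draw from $\nu$ changes the law of $Y$ by $o(1)$ in total variation.*

*Proof.* For $s\in[0,1]$, let $Y^s$ be obtained by replacing $\tilde y_i$ with $s\tilde y_i+\sqrt{1-s^2}\,\xi$, where $\xi\sim\nu$ is independent. Then $Y^1=Y$, and $Y^0$ is the refreshed matrix. It suffices to compare $Y^s$ with $Y^{s'}$ when $|s-s'|$ is a small constant.

Given $\pi$, the column covariances of $Y^{s'}$ and $Y^s$ differ by $(s'-s)B_\pi$. Here $B_\pi$ consists of the entries of the shuffled $C_\delta$ joining slot $i$ to the set $N_\pi$ of slots linked to it. It has bounded rank and norm. Hence the law of $Y^{s'}$ is obtained from that of $Y^s$ by giving the columns of $\tilde Z$ covariance $I+D_\pi$, where $D_\pi=(s'-s)B_\pi/\delta$.

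Let $\ell_\pi(\tilde Z)$ be the likelihood ratio of this change. It depends only on the noise in $\{i\}\cup N_\pi$, and $\mathbb E[\ell_\pi\mid\tilde z_i]=1$. If the step $|s-s'|$ is small enough, then
$$\mathbb E\ell_\pi^2=\det(I-D_\pi^2)^{-d/2}\le n^{\kappa/2}.$$
If $N_\pi\cap N_{\pi'}=\emptyset$, conditioning on $\tilde z_i$ gives $\mathbb E(\ell_\pi-1)(\ell_{\pi'}-1)=0$.

Call $\pi$ *good* if $\tilde W_{ij}\le n^{-\kappa}$ for all $j\in N_\pi$. By (5) and exchangeability within the type, $\pi$ is good w.h.p. For a good $\pi$, an independent draw $\pi'$ from the posterior given $\tilde Y$ has $N_{\pi'}\cap N_\pi\ne\emptyset$ with probability $O(n^{-\kappa})$. Applying Cauchy–Schwarz to the good part of the mixture, we obtain
$$2\,\mathrm{TV}(Y^s,Y^{s'})\le\mathbb E\big|\mathbb E_{\pi\mid\tilde Y}[\ell_\pi(\tilde Z)-1]\big|\le2\,\mathbb P(\pi\text{ not good})+O(n^{-\kappa/4})=o(1).\qquad∎$$

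Next, an output that says little about the *noise* in a slot is insensitive to the *entire content* of that slot. The polynomial rate will be needed.

**Lemma 7** (Insensitivity). *Let slot $i$ have abundant type. Let $O$ be a randomized function of $X$ whose conditional laws have a common dominating measure, and suppose that $I(x_i;O\mid Y)=O(n^{-\kappa/2})$. Given $Y_{-i}$, let $Q(x)$ be the law of $O$ when $x_i=x$, and let $\mu(y)$ be its law when $y_i=y$. For independent $x,x',y,y'\sim\nu$, independent of $Y_{-i}$, w.h.p.*
$$\mathrm{TV}(Q(x),Q(x'))\le n^{-\kappa/8},\qquad \mathrm{TV}(\mu(y),\mu(y'))\le n^{-\kappa/8}.$$

*Proof.* Put $\lambda=n^{\kappa/8}$. Pinsker's inequality gives $\lambda\,\mathrm{TV}(Q(x_i),\mu(y_i))=o_P(1)$. By Lemma 6 this survives refreshing $y_i$. Thus, for independent $y,z\sim\nu$,
$$\lambda\,\mathrm{TV}\big(Q(\sqrt{1-\delta}\,y+\sqrt\delta\,z),\mu(y)\big)=o_P(1). \tag{6}$$
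Using two copies of $z$, we get $\lambda\,\mathrm{TV}(Q(x),Q(\hat x))=o_P(1)$ for standard Gaussians $x,\hat x$ with correlation $1-\delta$.

The kernel $e^{-\|f-f'\|_1}$ is positive definite on $L^1$ [18]. So, given $Y_{-i}$, there is a Hilbert-space-valued map $\psi$ with
$$\|\psi(x)-\psi(x')\|^2=1-e^{-\lambda\,\mathrm{TV}(Q(x),Q(x'))}.$$
Its Hermite components $\psi_k$ satisfy
$$\mathbb E\|\psi(x)-\psi(\hat x)\|^2=2\sum_{k\ge1}\big(1-(1-\delta)^k\big)\,\mathbb E\|\psi_k\|^2\ge\delta\,\mathbb E\|\psi(x)-\psi(x')\|^2 .$$
The left side tends to zero, so $\lambda\,\mathrm{TV}(Q(x),Q(x'))=o_P(1)$. The claim for $\mu$ follows from (6) and the triangle inequality. ∎

### B. Reduction to Nodewise Rules

**Proposition 8** (Nodewise structure). *For every sampler there are random functions $g_\tau$ with values in $[0,1]$, jointly distributed with $S$, such that the following hold for all abundant types $\tau$.*

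*(a) The fraction of type-$\tau$ blocks whose first node lies in $S$ is $\bar g_\tau+o_P(1)$.*

*(b) If the first node of each type-$\tau$ block has a neighbor outside its block, then*
$$\mathbb E|\partial S|\ge\tfrac\delta2\,m_\tau\,\mathbb E[\bar g_\tau(1-\bar g_\tau)]-o(n).$$

*(c) In the singleton scheme, $\mathbb E\operatorname{tr}L[S]=\mathbb E\operatorname{val}(g)+o(n)$, where $g_\tau=0$ for the other types.*

*Proof.* **Step 1: decorrelating the decisions.** We use correlation rounding [16], [17]. Let $s_u$ indicate that row $u$ is selected. For a set $U$ of rows, consider
$$\sum_v\mathbb E\operatorname{Var}(s_v\mid Y,s_U)\le n/4 .$$
Adding $u$ to $U$ lowers this sum by at least $4\sum_v\mathbb E\operatorname{Cov}(s_u,s_v\mid Y,s_U)^2$. Let $K=\lceil n^{1-\kappa/2}\rceil$. Adding rows greedily gives a deterministic $U$ with $|U|\le K$ such that
$$\sum_{u,v}\mathbb E\,c_{uv}^2\le n^2/K,\qquad\text{where }\theta=s_U,\quad c_{uv}=\operatorname{Cov}(s_u,s_v\mid Y,\theta). \tag{7}$$

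Put $M_u=\mathbb E[s_u\mid Y,\theta]$. Given $Y$, the decisions are independent of $\pi$, so
$$\mathbb E[s_us_v\mid Y,\theta,\pi]=M_uM_v+c_{uv}.$$
The entries of $W$ that are at most $n^{-\kappa}$ have squared sum $O(n^{1-\kappa})$. Use Cauchy–Schwarz and (7) on these entries, and (5) on the others. This gives
$$\mathbb E\sum_{u,v\text{ in linked slots}}|c_{uv}|\le O(n^{1-\kappa/4})+o(n)=o(n). \tag{8}$$

**Step 2: one function for each slot.** Fix an abundant type $\tau$, and consider its slots that avoid $U$. There are $m_\tau-o(n)$ of them, and they are exchangeable. For such a slot $i$, let $s_i$ and $M_i$ refer to its first row. Define
$$\alpha_i(x,t)=\mathbb P(\theta=t,\,s_i=1\mid x_i=x,Y_{-i}),\qquad\beta_i(x,t)=\mathbb P(\theta=t\mid x_i=x,Y_{-i}).$$
With $\bar\beta_i(t)=\int\beta_i(x,t)\,d\nu(x)$ and the convention $0/0=0$, set
$$g_i(x)=\min\{1,\ \alpha_i(x,\theta)/\bar\beta_i(\theta)\}.$$
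This function is determined by $(Y_{-i},\theta)$.

Given $Y$, the $x_i$ are independent, so $\sum_iI(x_i;\theta\mid Y)\le K\log2$. By symmetry, each term is $O(n^{-\kappa/2})$. Lemma 7 with $O=\theta$ gives $\mathbb E\,\mathrm{TV}(\beta_i(x,\cdot),\bar\beta_i)\to0$ for an independent $x\sim\nu$.

Together with Lemma 6, this shows that the law of $(Y,x_i,\theta)$ is within $o(1)$ in total variation of a *decoupled law*. Under that law, $\theta\sim\bar\beta_i$ given $Y_{-i}$, and $(y_i,x_i)$ is independent of both.

At the point $(x_i,\theta)$ we have
$$|\alpha_i/\beta_i-g_i|\le\min\{1,\ |1-\beta_i/\bar\beta_i|\}.$$
The right side has vanishing mean under the decoupled law, hence also under the true law. Moreover,
$$M_i=\mathbb E[(\alpha_i/\beta_i)(x_i,\theta)\mid Y,\theta].$$
By Pinsker's inequality, conditioning on $\theta$ changes the law of $x_i$ given $Y$ by $o(1)$ in expected total variation. Writing $T=T_{\sqrt{1-\delta}}$, we conclude that
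$$\mathbb E|M_i-Tg_i(y_i)|\to0. \tag{9}$$

**Step 3: the functions agree.** Take two such slots $i\ne j$. Overwrite slot $j$ of $X$ with an independent $x\sim\nu$, run the sampler, and record $O=(x,\theta,s_j)$. Let $\mu_j$ be the law of $O$ given $Y_{-j}$, and define $\mu_i$ in the same way.

Apart from the independent variable $x$, the output $O$ has at most $K+1$ bits. As in Step 2, it follows that $I(x_i;O\mid Y)=O(n^{-\kappa/2})$. By equivariance under swapping $i$ and $j$, there is one map $\mu(\cdot)$, determined by the remaining slots of $Y$, such that
$$\mu_j=\mu(y_i),\qquad\mu_i=\mu(y_j).$$
Applying Lemma 6 to each of the two slots, and then Lemma 7, gives $\mathrm{TV}(\mu_i,\mu_j)\le n^{-\kappa/8}$ w.h.p.

On the event that its last coordinate is one, $\mu_i$ has density $\alpha_i$. Its $\theta$-marginal is $\bar\beta_i$. The triangle inequality therefore gives
$$\sum_t\bar\beta_i(t)\left\|\frac{\alpha_i(\cdot,t)}{\bar\beta_i(t)}-\frac{\alpha_j(\cdot,t)}{\bar\beta_j(t)}\right\|_{L^1(\nu)}\le4\,\mathrm{TV}(\mu_i,\mu_j).$$
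Apply Markov's inequality under the decoupled law and return to the true law. We obtain
$$\|g_i-g_j\|_2^2\le\|g_i-g_j\|_1\le n^{-\kappa/10}\quad\text{w.h.p.} \tag{10}$$

**Step 4: one function for the whole type.** Fix $j$ and set $g_\tau=g_j$. This function depends on $y_i$, so we must turn (10) into a bound at that particular point.

Fix a degree $k$, and put $\zeta=(1-\delta)^{k/2}$. Let $p_i$ be the projection of $Tg_i$ onto polynomials of degree at most $k$, and let $f_i$ be $p_i$ clipped to $[0,1]$. Then $\|f_i-Tg_i\|_2\le\zeta$. Under the decoupled law, $y_i$ is independent of $g_i$. Hence
$$\mathbb E|Tg_i(y_i)-f_i(y_i)|\le\zeta+o(1).$$

Let $\mathcal K(y)$ be the sum of squares of the orthonormal Hermite polynomials of degree at most $k$. Its mean is their number, which is $(\log n)^{O(1)}$. By Cauchy–Schwarz and (10),
$$|f_i(y_i)-f_j(y_i)|\le\mathcal K(y_i)^{1/2}\|g_i-g_j\|_2=o_P(1).$$
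Set $f_\tau=f_j$. Combining these bounds with (9) and exchangeability gives
$$\sum_{i\text{ of type }\tau}\mathbb E|M_i-f_\tau(y_i)|\le\zeta n+o(n). \tag{11}$$

**Step 5: averaging.** The unit ball of polynomials of degree at most $k$ has a $1/n$-net in $L^2(\nu)$ of size $\exp((\log n)^{O(1)})$. For clipped net elements $f,f'$, consider the sums of $f(y_i)$ and $f(y_i)^2$ over a type. In the singleton scheme, also consider the sums of $f(y_i)f'(y_j)$ over the shuffled edges between two types.

Given $\pi$, each sum splits into boundedly many sums of independent bounded terms. By Hoeffding's inequality and a union bound, all these sums are simultaneously within $o_P(n)$ of their means. Passing from the net to the ball costs $O(1+n^{-1}\sum_i\mathcal K(y_i)^{1/2})=o_P(n)$. The same approximation therefore holds for the random functions $f_\tau$.

We can now prove each claim up to an error $O(\zeta n)$, and then let $k\to\infty$.

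For (a), inequality (7) gives $\sum_i(s_i-M_i)=o_P(n)$. By (11) and averaging, $\sum_iM_i$ is approximated by $m_\tau\int Tg_\tau\,d\nu=m_\tau\bar g_\tau$.

For (b), let $v$ be an outside neighbor of the first node in slot $i$. Then
$$\mathbb P(s_i\ne s_v\mid Y,\theta,\pi)=M_i(1-M_v)+M_v(1-M_i)-2c_{iv}\ge M_i(1-M_i)-2|c_{iv}|.$$
Sum over $i$, counting each edge at most twice, and use (8), (11), and averaging. The claim follows from
$$\int Tg(1-Tg)\,d\nu=\bar g(1-\bar g)-\operatorname{Var}_\nu(Tg)\ge\delta\,\bar g(1-\bar g).$$

For (c), the rows of $Y$ at the ends of an edge $uv$ have correlation $\rho_{uv}/(1-\delta)$. Use (8), (11), averaging, and the identity $T\,T_{\rho/(1-\delta)}\,T=T_\rho$. ∎

*Proof of Theorem 3.* By Lemma 5 the singleton scheme is hidden. Take samplers within $o(n)$ of $\mathrm{OPT}$. Every subsequence has a further subsequence on which Proposition 8 applies.

Part (a) gives $\sum_u\bar g_{\sigma_u}=\gamma n+o_P(n)$. Mixing $g$ with the constant $0$ or $1$, with weight $o_P(1)$, makes the budget exact. Part (c) then proves the upper bound.

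Conversely, if $d\to\infty$, rounding the energy to the nearest possible variance recovers $\sigma_u$ at all but $o_P(n)$ nodes. If all variances coincide, no estimate is needed. Any nodewise rule can then be implemented, and its size corrected, by changing $o_P(n)$ decisions. Finally, (2) bounds every edge term, and parallel halfspaces attain all these bounds at once when $\rho_{uv}\ge0$. ∎

## IV. Transferability via Shared Information

In this section the graphs are connected and hyperfinite. The filter is monotone, in the sense that $(h^2)'$ does not vanish on $[0,2\Delta]$. We return to the unshuffled matrix $X$ and define
$$J=\inf_{\eta\in(0,1]}\ \liminf_{n\to\infty}\ \min_{|\mathcal P|\ge\eta n}\frac{\mathcal I(\mathcal P)}{|\mathcal P|},$$
where $\mathcal P$ ranges over partitions of $V$.

**Theorem 9** (Transferability threshold). *We have $0<J<\infty$. Fix $\epsilon\in(0,1)$.*

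*(a) If $dJ\ge(1+\epsilon)\log n$, then Algorithm 1, with $q\to\infty$ sufficiently slowly, is transferable. Its output satisfies*
$$\operatorname{tr}L[S]=\gamma\operatorname{tr}L+o_P(n),\qquad\operatorname{rank}L[S]=|S|-o_P(n).$$

*(b) If $dJ\le(1-\epsilon)\log n$, no sampler is transferable. Every sampler fails either for a constant predictor with fixed binary labels or for a one-layer linear GNN.*

### A. Sampling Algorithm

Let $X_A$ denote the rows in $A$, and define their log-volume by
$$\operatorname{vol}(A)=\tfrac12\log\det(X_AX_A^\top/d).$$
A *fractional partition* assigns weights $w_A\ge0$ to nonempty node sets so that $\sum_{A\ni u}w_A=1$ for every $u$. The algorithm covers the nodes by sets of small volume and then applies the rounding of Kleinberg and Tardos [21].

> **Algorithm 1: Node Sampling by Minimum Volume**
>
> **Input:** $X$ with rows in random order, a ratio $\gamma$, and an integer $q<d$.
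>
> 1. Find a fractional partition into sets of size at most $q$ that minimizes $\sum_Aw_A\operatorname{vol}(A)$.
> 2. Give each set an independent exponential clock of rate $w_A$. Assign every node to the earliest set containing it.
> 3. Keep each resulting part independently with probability $\gamma$.
> 4. Add or delete random nodes to reach size $\lfloor\gamma n\rfloor$.

For fixed $q$, the first step is a linear program of polynomial size. The proof below shows that a fixed $q$ suffices for any prescribed radius and accuracy.

Volume is useful because it measures the boundary of a set. Define
$$\phi(A)=\tfrac12\log\det\Sigma_A-\tfrac12\sum_{u\in A}(\log\Sigma)_{uu}.$$
This function is submodular, and $\sum_{A\in\mathcal P}\phi(A)=\mathcal I(\mathcal P)$ for every partition of $V$. The next estimate follows the proofs of Szegő-type theorems [19].

**Lemma 10.** *There are constants $c_1,c_2>0$ such that $c_1|\partial A|\le\phi(A)\le c_2|\partial A|$ for all $A$.*

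*Proof.* Let $P$ be the coordinate projection onto $A$. Let $v_k$ be orthonormal eigenvectors of $\Sigma_A$, extended by zero, and let $\xi_k\in[a,b]$ be distributed according to the spectral measure of $\Sigma$ at $v_k$. Then
$$2\phi(A)=\sum_k(\log\mathbb E\xi_k-\mathbb E\log\xi_k).$$
By Taylor's theorem, each term is comparable to $\operatorname{Var}\xi_k=\|(I-P)\Sigma v_k\|^2$. These variances sum to $\frac12\|\Sigma P-P\Sigma\|_F^2$.

In an eigenbasis of $L$, the entries of $\Sigma P-P\Sigma$ are those of $LP-PL$ multiplied by divided differences of $h^2$. These factors are bounded away from zero and infinity in absolute value. Finally, $\|LP-PL\|_F^2=2|\partial A|$. ∎

We also need a tail bound for Wilks' statistic [20].

**Lemma 11.** *Let $A_1,\dots,A_k$ be mutually independent groups of centered Gaussian rows. Suppose each group has $d$ i.i.d. columns with nonsingular covariance, and that their union $A$ has at most $q<d$ rows. Then*
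$$\mathbb P\Big(\sum_j\operatorname{vol}(A_j)-\operatorname{vol}(A)\ge t\Big)\le C_q\,d^{q^2}e^{-(d-q)t}.$$

*Proof.* The statistic, call it $\hat{\mathcal I}$, is unchanged by whitening each group. List the rows group by group. By Gram–Schmidt, $e^{-2\hat{\mathcal I}}$ is a product over rows. The $l$th factor is the squared distance of row $l$ from the span of all earlier rows, divided by its squared distance from the span of the earlier rows in its own group.

Given the earlier rows, this factor has law $\mathrm{Beta}((d-l+1)/2,\,r_l/2)$, where $r_l$ counts the rows in earlier groups. It equals one if $r_l=0$. Its moment of order $-(d-q)/2$ is $O_q(d^{q/2})$. Multiply these bounds and apply Markov's inequality. ∎

*Proof of Theorem 9(a).* Connectedness and Lemma 10 give $J\ge c_1$. The singleton partition gives $J\le c_2\Delta$.

Choose $J/(1+\epsilon)<\lambda<\lambda'<J$. We first claim that, uniformly over fractional partitions,
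$$\sum_Aw_A(\phi(A)-\lambda')\ge-o(n). \tag{12}$$
For ordinary partitions this follows from the definition of $J$. For large $n$, the sum is nonnegative if there are at least $\eta n$ parts, and it is at least $-\lambda'\eta n$ otherwise.

For fractional partitions we use the standard uncrossing argument. Among the minimizers of the left side, choose one maximizing $\sum w_A|A|^2$. Any two sets in its support are nested or disjoint. Otherwise, moving weight to their union and intersection would contradict this choice, by submodularity. The maximal sets in the support thus form a partition. Subtracting it with the largest possible weight and repeating expresses $w$ as a mixture of partitions. This proves (12).

Fix $\eta>0$ and take $q$ from hyperfiniteness. Split each set into its components under the relation "near." There are $O(n^k)$ sets of size at most $q$ with $k$ components. By Lemma 11 and a union bound, w.h.p. all of them satisfy
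$$\operatorname{vol}(A)\ge\sum_{j=1}^k(\operatorname{vol}(A_j)-\lambda). \tag{13}$$
There are $O(n)$ such sets with a single component. For these, $\mathbb E|\operatorname{vol}(A)-\frac12\log\det\Sigma_A|\to0$ uniformly, so the total error is $o_P(n)$.

Let $w$ solve the linear program, and let $w'$ be obtained by passing the weight of each set to its components. By Lemma 10, a hyperfinite partition has objective at most $\frac12\log\det\Sigma+2c_2\eta n+o_P(n)$. Comparing it with $w$ through (13) gives
$$\sum_Aw'_A(\phi(A)-\lambda)\le2c_2\eta n+o_P(n).$$
Subtracting $\lambda/\lambda'$ times (12) yields
$$(1-\lambda/\lambda')\sum_Aw'_A\phi(A)\le2c_2\eta n+o_P(n).$$
No edge joins two components of a set. Lemma 10 therefore gives
$$\sum_Aw_A|\partial A|=\sum_Aw'_A|\partial A|=O(\eta n)+o_P(n).$$

Rounding separates an edge $uv$ only if the earliest set meeting $\{u,v\}$ contains just one endpoint. This has probability at most $\sum_{A:\,uv\in\partial A}w_A$. The last step of the algorithm changes $O(\sqrt{qn})$ nodes in expectation. Letting $\eta\to0$ slowly, we obtain $|\partial S|=o_P(n)$.

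A GNN of bounded radius consequently has the same output on $G[S]$ and on $G$ at all but $o_P(n)$ nodes of $S$. Given $X$ and the parts, its losses on $G$ are fixed numbers in $[0,1]$. Their sum over the kept parts has mean $\gamma n\mathcal R(V)$ and variance at most $qn$. This proves transferability.

Applying the same calculation to degrees proves the trace formula. Every component of $G[S]$ has a boundary edge, so $\operatorname{rank}L[S]\ge|S|-|\partial S|$. ∎

### B. Impossibility Below the Threshold

Below the threshold, parts of the graph may still be recoverable. We reveal enough structure that the rest is hidden.

*Proof of Theorem 9(b).* Choose $\lambda>J$ with $d\lambda\le(1-\epsilon/2)\log n$, and put
$$\Psi(\mathcal P)=\mathcal I(\mathcal P)-\lambda|\mathcal P|.$$
By the definition of $J$, there are a constant $c>0$ and a subsequence on which some partition has $\Psi\le-cn$.

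Take a hyperfinite partition into connected groups of bounded size, and let $F_0$ be the set of nodes near another group. We can arrange that $\lambda|F_0|\le cn/2$. Call a partition *admissible* if one of its parts contains $F_0$.

Merging all parts that meet $F_0$ raises $\Psi$ by at most $\lambda|F_0|$. Hence an admissible minimizer $\mathcal P$ has $\Psi(\mathcal P)\le-cn/2$, and so it has at least $cn/(2\lambda)$ parts.

Freeze the part containing $F_0$. Every other part is connected under nearness, since otherwise splitting it would lower $\Psi$. It therefore lies within one group, and $\mathcal P$ is a scheme. Order each block so that its first node has an outside neighbor, which is possible because $G$ is connected.

Merging parts preserves admissibility. By minimality, $\mathcal I(\mathcal A)\le\lambda(|\mathcal A|-1)$ for all nonempty $\mathcal A\subseteq\mathcal P$. The scheme is hidden by Lemma 5(b), and along a further subsequence it has an abundant type $\tau$.

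Suppose a sampler is transferable. Label the first nodes of the type-$\tau$ blocks by one and all other nodes by zero. Transfer of the zero predictor, together with Proposition 8(a), forces $\bar g_\tau=\gamma+o_P(1)$. Proposition 8(b) then gives $\mathbb E|\partial S|\ge c'n$ for some $c'>0$.

Now let $\Phi$ apply the Laplacian to the first feature column. Use its outputs on $G$ as labels, with absolute loss truncated at one, so that $\mathcal R(V)=0$. A node $u$ that loses a nonempty set $N$ of neighbors has error $|\sum_{v\in N}(X_{u1}-X_{v1})|$. For fixed $N$, the sum is Gaussian with variance at least $a$. Thus, for $t\in(0,1)$, the probability that some $N$ gives error below $t$ is at most $2^\Delta t/\sqrt a$.

At least $|\partial S|/\Delta$ sampled nodes lose a neighbor. For small $t$ we get
$$\mathbb E\,\mathcal R(S)\ge t\big(c'/\Delta-2^\Delta t/\sqrt a\big)>0,$$
which contradicts transferability. ∎

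## V. Case Studies on Lattices and Stochastic Block Models

### A. Lattices

Let $G$ be the torus $(\mathbb Z/N\mathbb Z)^D$, with $D$ fixed, and suppose that $(h^2)'<0$. Write $f(\omega)=h^2\big(\sum_j(2-2\cos\omega_j)\big)$, and let $\langle\cdot\rangle$ denote the average over $[0,2\pi]^D$. Set
$$\rho=\frac{\langle f\cos\omega_1\rangle}{\langle f\rangle},\qquad I_*=\tfrac12\big(\log\langle f\rangle-\langle\log f\rangle\big).$$
Chebyshev's association inequality gives $\rho>0$. The constant $I_*$ is classical in prediction theory [22]. Here the ranges of Theorems 3 and 9(a) meet.

**Corollary 12.** *On the torus, $J=I_*$, and*
$$\frac{\mathrm{OPT}}{\gamma\operatorname{tr}L}\longrightarrow\begin{cases}\Gamma_\rho(\gamma,\gamma)/\gamma,&1\le d\le(1-\epsilon)(\log n)/I_*,\\ 1,&d\ge(1+\epsilon)(\log n)/I_*.\end{cases}$$

*Proof.* On $\mathbb Z^D$, let $I'$ be the mutual information, for one column, between a site and its lexicographic past. The chain rule gives $\mathcal I_\circ(A)\le(|A|-1)I'$ for finite nonempty $A$. It also gives $\mathcal I_\circ(A)/|A|\to I'$ along growing boxes.

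Deleting a node changes $\mathcal I_\circ$ by at most $\frac12\log(b/a)$. Deleting $D$ slabs of width $R$ turns the torus into a box with the covariance of $\mathbb Z^D$. Hence $I'=\lim\mathcal I_\circ(V)/n$, and Fourier diagonalization shows that this limit is $I_*$.

For any nonempty $A\subseteq V$, the slabs can be placed to contain $O(|A|/N)$ of its nodes. Therefore
$$\mathcal I_\circ(A)\le(|A|-1)I_*+O(|A|/N).$$
This gives $J_2\le I_*+o(1)$. It also gives
$$\mathcal I(\mathcal P)=\mathcal I_\circ(V)-\sum_{A\in\mathcal P}\mathcal I_\circ(A)\ge|\mathcal P|I_*-o(n),$$
and the singleton partition attains this bound. Thus $J=I_*$. Apply Theorems 3 and 9, noting that $\mathrm{OPT}\le\gamma\operatorname{tr}L$ on a regular graph. ∎

**Example 13** (Energy ranking). As $d\to\infty$, the standardized energies of adjacent nodes become jointly normal with correlation $\rho^2$. Keeping the largest or the smallest energies therefore retains a fraction $\Gamma_{\rho^2}(\gamma,\gamma)/\gamma$ of the neighbors. This is strictly less than sorting a single column retains.

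On the cycle with $h(\lambda)=1-\lambda/5$, we have $\rho=6/11$, and the threshold is about $4.23\log n$. For $\gamma=1/2$, the identity $2\Gamma_\rho(\frac12,\frac12)=\frac12+\frac{\arcsin\rho}{\pi}$ gives the following limits.

| Sampler | Fraction of neighbors retained |
|---|---|
| Uniform | 0.500 |
| Energy ranking, $d\to\infty$ | 0.596 |
| Sorting one column (optimal below the threshold) | 0.684 |
| Algorithm 1, above the threshold | 1 |

### B. Dense Stochastic Block Models

The dense setting of [1] has a simpler answer, because individual edge correlations vanish. Fix a block model with community sizes $c_sn+O(1)$, where $c_s>0$, and edge probabilities $P_{st}$. Put $w_s=\sum_tc_tP_{st}$. Let $\Sigma=h^2(L/n)$, with $h^2$ positive, Lipschitz, and strictly monotone on $[0,1]$. Expectations now include the graph.

**Proposition 14.** *If $d\to\infty$ and $d=o(n)$, then*
$$\mathrm{OPT}=n^2\max_p\sum_{s,t}c_sc_tP_{st}\,p_sp_t+o(n^2).$$
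*The maximum is over $p_s\in[0,1]$ with $\sum_sc_sp_s=\gamma$ and with $p_s=p_t$ whenever $w_s=w_t$. A rule using only the energies attains it.*

*Proof.* By Hoeffding's inequality and a union bound, w.h.p. the trace of every induced subgraph equals the displayed quadratic form in its sampled community fractions, up to $o(n^2)$.

Let $D_0$ be diagonal, with entry $w_s$ on community $s$. Then $\mathbb E\|L/n-D_0\|_F^2=O(1)$. Lipschitz functions are Lipschitz in Frobenius norm, so $\mathbb E\|\Sigma-h^2(D_0)\|_F^2=O(1)$. The true model thus has divergence $O(d)=o(n)$ from the model with covariance $h^2(D_0)$.

In the latter model, rows with equal $w_s$ are exchangeable. Given its size within each such class, $S$ is uniform within that class. The sampled fractions of two communities in one class therefore differ by more than a fixed constant with probability $e^{-\Omega(n)}$. By data processing, this event has probability $O(d/n)\to0$ in the true model. This proves the upper bound.

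Since $d\to\infty$, the energies identify $w_s$ at all but $o_P(n)$ nodes. Every permitted $p$ is therefore attainable. ∎

**Remark 15.** The best function of the energy need not be a threshold. Take $c=(1/3,2/3)$, $P_{11}=P_{22}=0$, $P_{12}=1/2$, and $\gamma=1/4$. Either direction of energy ranking selects almost entirely within one community and retains $o(n^2)$ edges, whereas uniform sampling retains $\Theta(n^2)$. The comparison with uniform sampling in the trace-preservation corollary of [1] therefore needs a further assumption on $P$.

## VI. Discussion

### A. Implications for Expressivity

The rank of a Laplacian is at most the number of edges, so Theorem 3 limits the rank itself. Under its hypotheses, suppose the variances coincide and $|\rho_{uv}|\le\rho_*<1$ on edges. Gaussian hypercontractivity gives $\Gamma_{\rho_*}(\gamma,\gamma)\le\gamma^{2/(1+\rho_*)}$. Every sampler then satisfies
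$$\frac{\mathbb E\operatorname{rank}L[S]}{|S|}\le\frac\Delta2\,\gamma^{(1-\rho_*)/(1+\rho_*)}+o(1).$$
At small budgets most sampled nodes are isolated, and reweighting the surviving edges cannot restore the rank.

### B. Scope of the Results

With negative edge correlations, Theorem 3 still reduces sampling to nodewise rules and (2) still bounds their value, but we do not identify the best rule. On graphs that are not hyperfinite, we do not claim that the constant $J_1$ is sharp. Theorem 9(a) needs some assumption like hyperfiniteness, since an expander has no set of size $\gamma n$ with small boundary. Algorithm 1 has running time exponential in $q$, so it establishes attainability but is not practical at high accuracy.

## VII. Conclusions

Until the features can shortlist neighbors, comparing nodes gives a sampler no asymptotic advantage in Laplacian trace. With nonnegative edge correlations, the optimal sampler uses the energy to set quotas and one feature coordinate to fill them. On connected hyperfinite graphs with monotone filters, transferable sampling becomes possible at $(\log n)/J$ features, and minimizing the volume of small groups attains this threshold.

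## Appendix: Proof of Lemma 5

In both parts we take $\kappa=\epsilon/4$. A linked pair of slots $(i,j)$ is *listed* if $j\in\mathcal L_i$.

### A. Arbitrary Bounded-Degree Graphs

Suppose that at least $\eta n$ linked pairs are listed. Degrees and types are bounded, so there is a set $A$ of at least $\eta'n$ nodes of one type, no two of them near, with the following property. Each $u\in A$ has a near node $v(u)\notin A$ such that $\pi(u)\in\mathcal L_{\pi(v(u))}$. Here $\eta'>0$ is a constant.

There are $e^{O(n)}$ choices of $A$ and $v(\cdot)$. Fix one, and let $\mathcal E$ be the event that it has this property.

Let $\mathbb P'$ be the law under which the rows in $A$ are replaced by independent standard Gaussians before shuffling. Under $\mathbb P'$, given the data and $\pi$ outside $A$, the restriction of $\pi$ to $A$ is uniform. Hence
$$\mathbb P'(\mathcal E)\le n^{\kappa|A|}/|A|!\le n^{-(1-\kappa)|A|}e^{O(n)}.$$

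Since $(C_t)_A=I$, Hadamard's inequality bounds the mutual information per column between $A$ and its complement:
$$I_A=\tfrac12\log\det(C_t^{-1})_A\le|A|(J_1+O(t)).$$
Let $r_1,\dots,r_{|A|}$ be the canonical correlations between these two sets, and let $\ell=d\mathbb P/d\mathbb P'$. Under $\mathbb P$, each column contributes $I_A+\sum_k r_k(\xi_k^2-\xi_k'^2)/2$ to $\log\ell$, where the $\xi_k,\xi_k'$ are independent standard normals. For $s\in(0,1)$, this gives
$$\mathbb E\ell^s\le e^{sdI_A}(1-s^2)^{-d|A|/2}.$$
By Hölder's inequality,
$$\mathbb P(\mathcal E)^{1+1/s}\le(\mathbb E\ell^s)^{1/s}\,\mathbb P'(\mathcal E)\le n^{-(\epsilon-\kappa-O(t+s))|A|}e^{O(n)}.$$
For small fixed $s$ and $t$, we get $\mathbb P(\mathcal E)=e^{-\Omega(n\log n)}$. A union bound shows that fewer than $\eta n$ linked pairs are listed w.h.p. There are only $O(n)$ linked pairs and $\eta$ is arbitrary, so part (a) follows.

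### B. Hyperfinite Graphs

We bound the conditional entropy of $\pi$ from both sides. Listing many linked pairs would make the upper bound smaller than the lower bound.

**Reductions.** Whitening does not change $\mathcal I$. For a family $\mathcal A\subseteq\mathcal P$ with at least two parts, $\mathcal I(\mathcal A)$ is $-\frac12\log\det$ of the covariance of its whitened blocks, conditioned on $F$ if $F\in\mathcal A$. This matrix has dimension $O(|\mathcal A|-1)$ and spectrum in a fixed positive interval. Replacing $C$ by $C_t$ changes it by factors $1\pm O(t)$ in the positive semidefinite order.

Thus (4) holds for $C_t$, with $\epsilon/2$ in place of $\epsilon$, when $t$ is small. It remains valid if $d$ is raised to a small constant multiple of $\log n$, or if $F$ is replaced by a subset. Lists may ignore extra columns, so we assume $d=\Theta(\log n)$. From now on $\mathcal I$ is computed from $C_t$.

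Fix $\eta>0$. Take a hyperfinite partition and assign each unit to the group of its first node. The groups have bounded size and separate $O(\eta n)$ near pairs. For a group $B$, let $m_B$ be its number of blocks and $F_B$ its set of frozen nodes. Let $\mathcal I_B$ be the information (1) of the family consisting of these blocks and $F_B$, and put
$$\omega_B=m_B\log n-d\,\mathcal I_B.$$

**Lower bound.** We have $H(\pi)\ge\sum_Bm_B\log n-O(n)$. The law under which the parts of $\mathcal P$ are independent is invariant under shuffling, so $I(\pi;X^{(t)})\le d\,\mathcal I(\mathcal P)$.

Deleting the $O(\eta n)$ nonzero entries between groups changes the log-determinants of $C_t$ and $(C_t)_F$ by $O(\eta n)$, because the spectra stay in a fixed positive interval along the interpolation. Therefore
$$H(\pi\mid X^{(t)})\ge\sum_B\omega_B-O(\eta n\log n)-O(n). \tag{14}$$

**Counting placements.** A *placement* of $B$ is a type-preserving injection of its blocks into block slots, with $F_B$ fixed. It is *typical* if the empirical covariance of the placed rows is entrywise within $d^{-1/4}$ of $(C_t)_B$. The true placement $\pi_B$ is typical with probability $1-o(1)$, uniformly in $B$.

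For a set $\Lambda_B$ of disjoint linked pairs of units in $B$, let $N_B(\Lambda_B)$ count the typical placements that send all these pairs to linked slots. We claim that
$$\mathbb EN_B(\Lambda_B)\le\exp\big(\omega_B-\tfrac\epsilon2|\Lambda_B|\log n+o(\log n)\big). \tag{15}$$

Condition on $\pi$. Given a placement, join two units of $B$ if their images are linked, and join all nodes of $F_B$ to one another. This divides $B$ into clusters whose placed data are mutually independent. If $k$ clusters contain no frozen node, there are $O(n^k)$ placements with this cluster pattern.

Let $\mathcal I'$ be the sum of the informations within clusters, computed from $(C_t)_B$ with $F_B$ treated as one part. By (4),
$$d\,\mathcal I'\le(1-\epsilon/2)(m_B-k)\log n.$$
Typicality forces the statistic of Lemma 11, applied to the clusters, to equal $\mathcal I_B-\mathcal I'+o(1)$. The expected number of typical placements with this pattern is therefore at most
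$$\exp\big(k\log n-d\,\mathcal I_B+d\,\mathcal I'+o(\log n)\big)\le\exp\big(\omega_B-\tfrac\epsilon2(m_B-k)\log n+o(\log n)\big).$$
The pairs in $\Lambda_B$ are disjoint, each contains a block, and each lies within a cluster. Hence $m_B-k\ge|\Lambda_B|$. Summing over the boundedly many patterns proves (15).

**Upper bound.** Let $\Lambda$ be a maximal set of disjoint listed pairs of slots whose occupants belong to a common group. Given the data, $\Lambda$ is specified by its set of first endpoints and one list entry for each. Thus
$$H(\Lambda\mid X^{(t)})\le\kappa\,\mathbb E|\Lambda|\log n+O(n).$$
The set $\pi^{-1}\Lambda$ of pairs of units has $e^{O(n)}$ possible values. Let $\Lambda_B$ be its restriction to $B$.

Given the data, $\Lambda$, and $\pi^{-1}\Lambda$, a typical $\pi_B$ belongs to a known set: the typical placements that send $\Lambda_B$ into $\Lambda$. This set has at most $N_B(\Lambda_B)$ elements. An atypical $\pi_B$ has at most $n^{m_B}$ values, and this case has probability $o(1)$.

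There are boundedly many possible sets $\Lambda_B$. The sum, over all of them, of the ratio of $N_B$ to its bound in (15) has expectation $O(1)$. Jensen's inequality then gives
$$H(\pi_B\mid X^{(t)},\Lambda,\pi^{-1}\Lambda)\le\omega_B-\tfrac\epsilon2\,\mathbb E|\Lambda_B|\log n+o(\log n).$$
Summing over groups and adding the cost of the conditioning,
$$H(\pi\mid X^{(t)})\le\sum_B\omega_B-\tfrac\epsilon4\,\mathbb E|\Lambda|\log n+o(n\log n).$$

Comparison with (14) gives $\mathbb E|\Lambda|\le O(\eta n)+o(n)$. By maximality and bounded degree, the total number of listed pairs is $O(|\Lambda|+\eta n)$. The constants in these two bounds do not depend on $\eta$, so letting $\eta\to0$ proves part (b). ∎
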